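# When Can Unlabeled Data Replace Labels? A Sharp Criterion for All Learners under a Known Class Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Combining positive, negative and unlabeled data can reduce the variance of the risk estimate of a fixed classifier. This does not tell us what the data are worth for training. We answer that question for binary classification with a known class prior. To any collection of samples from known mixtures of the two classes, we attach a $2\times2$ information matrix that depends on the class posterior, and we prove a dichotomy.

If the matrices of one collection dominate those of another over the permitted range of posteriors, then *every* learner for the second can be replaced by a learner for the first. At *every* permitted distribution, the excess error over the Bayes error at most doubles. For the squared and logarithmic losses, the risk need not increase at all. These statements are exact for Poisson sample sizes. For fixed sizes they hold up to an arbitrarily small relative slack in the sizes and an exponentially small term.

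If domination fails and both collections grow proportionally, there are problems that the second solves with exponentially small excess error, while the first is asymptotically no better than no data.

In this sense, when $p(y=+1\mid x)\le\eta_1$, a set of $s$ positive and $u$ unlabeled examples is worth exactly $(1-\pi)(1-\eta_1)/(\pi\eta_1/s+1/u)$ negative examples, where $\pi$ is the class prior and $\eta_1>\max\{\pi,1/2\}$. The results concern sample sizes and not running time.

## 1 Introduction

Most semi-supervised methods use unlabeled data through an assumption that links the input density to the decision boundary. Sakai, du Plessis, Niu and Sugiyama [1] avoided such assumptions by combining the supervised risk estimator with the positive-unlabeled (PU) estimator of [2] or its negative-unlabeled counterpart. They showed that, for a fixed classifier and unlimited unlabeled data, the combination almost always has a smaller variance than the supervised estimator.

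A trained classifier is not fixed, however, and later work has approached it through bounds. Niu et al. [3] compared estimation error bounds for different kinds of data. Hirose, Irobe and Kanamori [4] minimized the variance over a larger family of estimators and derived a covering number bound in terms of that variance. Mansouri and Ben-David [5] gave upper and lower bounds for PU learning of VC classes. Bounds for combinations of corrupted sources appear in [6, 7]. These results concern particular learners or the worst case over a hypothesis class. The black-box reductions of Hopkins et al. [8] apply to general learners, but multiply the sample size by about $\varepsilon^{-2}$ at accuracy $\varepsilon$. None of them determines when one collection of data is as useful as another, whatever the learner and the distribution.

We show that a variance comparison of the kind made in [1], carried out at each value of the class posterior, decides this question. The class prior is known throughout.

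- **If the comparison holds, all learners transfer** (Theorem 4). With Poisson sample sizes, the excess zero-one risk at most doubles at each distribution. For the squared and logarithmic losses, nothing is lost. Fixed sizes cost a small slack. There is no hypothesis class and no complexity term.
- **If it fails, even consistency does not transfer** (Theorem 5). On a suitable sequence of problems, one collection learns with exponentially small excess risk and the other learns asymptotically nothing.
- **The threshold can be computed** (Corollary 6). We find the exact value of PU data in clean negative labels when the posterior is bounded away from one. We also find its exact value in noisy labels with no restriction on the posterior.
- **For replacing negative data there is an explicit algorithm** (Theorem 2). It needs the posterior bound and at least as many extra positives as replaced negatives. It works with fixed sample sizes and has no remainder term.

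The comparison of experiments goes back to Blackwell [9]. The tool closest to ours is the *less noisy* order on channels of Körner and Marton [10]. That order has a $\chi^2$ characterization [11], tensorizes [12], and has been used to bound bit error rates of codes [13]. Our Lemma 3 is a Poisson version of this tensorization argument. We also use Hoeffding's decomposition [14], Scarf's mean-variance bound [15] and Shannon's threshold decoder [16]. The contribution here is the necessary and sufficient criterion for learners, the resulting exchange rates, and the algorithm.

Section 2 fixes the setting. Section 3 introduces the criterion and the algorithm, and Section 4 analyzes them. Section 5 computes exchange rates, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Background

We first describe the data and the learners, and then recall unbiased risk estimation.

### 2.1 Problem Settings

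Let $(X,Y)\in\mathbb R^d\times\{\pm1\}$ have a distribution $P$ with density $p(x,y)$ and known prior $\pi=p(y=+1)\in(0,1)$. Write $p_\pm$ for the class-conditional densities, $p$ for the marginal density and $\eta(x)=p(y=+1\mid x)$ for the posterior. Put

$$z(\eta)=(\eta,1-\eta)^\top,\qquad \mu(x)=(\mu_+(x),\mu_-(x))^\top=p(x)\,z(\eta(x)).$$

Fix numbers with

$$0\le\eta_0<\min\{\pi,\tfrac12\},\qquad \max\{\pi,\tfrac12\}<\eta_1\le1 .$$

Let $\mathcal P$ be the set of all such $P$ with prior $\pi$ and $\eta_0\le\eta(x)\le\eta_1$. The strict inequalities only exclude cases in which a constant classifier is always optimal. The choice $[\eta_0,\eta_1]=[0,1]$ is allowed and places no restriction on the posterior.

**Data.** There are $r$ sources. Source $j$ has a known positive fraction $\theta_j\in[0,1]$ and density

$$q_j=\theta_jp_++(1-\theta_j)p_-=\langle w_j,\mu\rangle,\qquad w_j=\Big(\frac{\theta_j}{\pi},\frac{1-\theta_j}{1-\pi}\Big)^\top .$$

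Positive (P), negative (N) and unlabeled (U) data have $\theta_j=1$, $0$ and $\pi$.

A *design* is a vector $n\in[0,\infty)^r$. Under *Poisson sampling*, the data $D$ consist of independent i.i.d. samples $D_j$ from $q_j$, whose sizes are independent Poisson variables with means $n_j$. We also consider fixed sizes. A Poisson sample of labeled examples, with or without known class-conditional label noise, splits by the observed label into two such sources. Unlabeled sets with different known priors [17] are covered as well.

**Learners.** A learner is a measurable function $g(D,x)\in[0,1]$. We use three losses.

| Loss | $y=+1$ | $y=-1$ |
|---|---|---|
| zero-one | $1-g$ | $g$ |
| squared | $(1-g)^2$ | $g^2$ |
| logarithmic | $-\ln g$ | $-\ln(1-g)$ |

In the first row, $g$ is the probability of predicting $+1$. This row is also the ramp loss of [1] for the decision function $2g-1$. The losses are convex in $g$, so any internal randomness of a learner can be averaged out.

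Let $\mathcal E_P(g)$ be the expected risk of $g$ minus the Bayes risk. For the zero-one loss, with $\Delta=\mu_+-\mu_-$ and its positive and negative parts $\Delta^\pm$,

$$\mathcal E_P(g)=\mathbb E_D\int\big[\Delta^+(x)\,(1-g(D,x))+\Delta^-(x)\,g(D,x)\big]\,dx. \tag{1}$$

### 2.2 Unbiased Risk Estimators

The risk of a fixed classifier, or a difference of two such risks, has the form $\int\langle e(x),\mu(x)\rangle\,dx$ with $e(x)\in\mathbb R^2$. The estimator

$$\sum_{j:\,n_j>0}\frac1{n_j}\sum_{x\in D_j}\psi_j(x)$$

is unbiased whenever $\sum_j\psi_j(x)w_j=e(x)$. The estimators of [1, 2] are of this form once their additive constants are absorbed into the $\psi_j$. Under Poisson sampling the variance is

$$\int\sum_{j:\,n_j>0}\frac{\psi_j(x)^2q_j(x)}{n_j}\,dx. \tag{2}$$

## 3 Replacing One Kind of Data by Another

In this section we define an order on designs and give a procedure that replaces negative data by PU data.

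### 3.1 Information Matrices

For $0<\eta<1$, let

$$I_n(\eta)=\sum_{j=1}^r n_j\,\frac{w_jw_j^\top}{\langle w_j,z(\eta)\rangle}.$$

If this matrix is invertible, weighted least squares shows that the smallest integrand in (2), subject to $\sum_j\psi_jw_j=e$, is $p(x)\,e^\top I_n(\eta(x))^{-1}e$. A larger matrix therefore means a smaller variance for a fixed classifier.

**Definition.** We write $n\succeq m$ if $I_n(\eta)-I_m(\eta)$ is positive semidefinite for every $\eta\in(\eta_0,\eta_1)$.

For P, N and U data and $h=(h_+,h_-)^\top$,

$$h^\top I_n(\eta)h=\frac{n_+h_+^2}{\pi\eta}+\frac{n_-h_-^2}{(1-\pi)(1-\eta)}+n_u(h_++h_-)^2. \tag{3}$$

As Section 5 shows, $s$ extra positive and $u$ extra unlabeled examples compensate in this order for exactly

$$k^*=\frac{(1-\pi)(1-\eta_1)}{\pi\eta_1/s+1/u} \tag{4}$$

negative examples.

### 3.2 Algorithm

Let $g$ be a learner that uses a sample $S$ of $k$ negatives and other, independent data $D_0$. The data $D_0$ may include further negatives. We are given $D_0$, but in place of $S$ we have a fresh positive sample $S_+$ of size $s\ge k$ and a fresh unlabeled sample $S_u$ of size $u\ge k$.

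Fix $D_0$ and a test point $x$. Let $T(S)$ be $g((D_0,S),x)$ averaged over the orderings of $S$. We have

$$p_-=c_up+c_+p_+,\qquad c_u=\frac1{1-\pi},\quad c_+=-\frac{\pi}{1-\pi}.$$

Applying this identity in all $k$ arguments of $T$ suggests the estimator

$$\widehat T=\sum_{j=0}^k\binom kj c_u^{\,k-j}c_+^{\,j}\ \operatorname*{avg}_{\substack{A\subseteq S_u,\ |A|=k-j\\ B\subseteq S_+,\ |B|=j}}T(A\cup B). \tag{5}$$

That is, we train on subsamples presented to $g$ as negatives and combine the predictions with signed weights. We call this *signed bagging*, after [18]. When $T$ is a sample mean, (5) is the usual PU estimator of that mean.

Since $\widehat T$ may leave $[0,1]$, the final prediction is $\varphi_\delta(\widehat T)$, where

$$\varphi_\delta(t)=\min\Big\{1,\max\Big\{0,\frac{t-\delta/4}{1-\delta/2}\Big\}\Big\},\qquad 0\le\delta\le1 .$$

## 4 Theoretical Analyses

We first analyze signed bagging. We then show, for arbitrary designs, that the order $\succeq$ is sufficient and necessary.

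### 4.1 Variance Analysis

Variance reduction extends from sample means to the output of any learner. The proof is in Appendix A.

**Lemma 1.** *Let $\eta_1<1$, let $1\le k\le\min\{k^*,s\}$, and put $\delta=k/k^*$. For every $P\in\mathcal P$ and every bounded symmetric $T$, with $S\sim p_-^{\otimes k}$,*

$$\mathbb E\widehat T=\mathbb E\,T(S),\qquad \operatorname{Var}\widehat T\le\delta\operatorname{Var}T(S).$$

This gives a guarantee for the trained classifier.

**Theorem 2.** *Under the conditions of Lemma 1, for every learner $g$ and every $P\in\mathcal P$,*

$$\mathcal E_P\big(\varphi_\delta(\widehat T)\big)\le\frac{\mathcal E_P(g)}{1-\delta/2}\le2\,\mathcal E_P(g)$$

*for the zero-one loss, and $\mathcal E_P(\varphi_0(\widehat T))\le\mathcal E_P(g)$ for the squared loss.*

*Proof.* Condition on $D_0$ and fix $x$. Let $a=\mathbb E\,T(S)$ and $\tau=\delta/4$. Since $T\in[0,1]$, Lemma 1 gives $\operatorname{Var}\widehat T\le4\tau a(1-a)$. Hence

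$$\mathbb E|\widehat T-\tau|\le\sqrt{(a-\tau)^2+4\tau a}=a+\tau,\qquad \mathbb E(\widehat T-\tau)^+\le\frac{(a-\tau)+(a+\tau)}2=a .$$

It follows that $\mathbb E\varphi_\delta(\widehat T)\le a/(1-\delta/2)$. Since $1-\varphi_\delta(t)=\varphi_\delta(1-t)$, the same argument gives $\mathbb E[1-\varphi_\delta(\widehat T)]\le(1-a)/(1-\delta/2)$. Substituting both bounds in (1) proves the first claim.

For the squared loss, the excess risk is $\int p(x)\,\mathbb E(g-\eta(x))^2dx$. Passing from $g$ to $T$ and then to $\widehat T$ preserves the mean and does not increase the variance. Clipping to $[0,1]$ does not increase the distance to $\eta(x)$. ∎

The same proof gives the factor $2$ for $\varphi_1(\widehat T)$, which can be computed without knowing $\eta_1$.

### 4.2 Excess Risk Bounds for General Designs

For general designs, the best weights in (2) depend on the unknown $\eta(x)$. We avoid estimating it by comparing Bayes risks. The criterion is then applied to a mixture of distributions, whose posterior still lies in $[\eta_0,\eta_1]$.

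Let $f^n_P(D)$ be the density of the data under Poisson sampling. The reference measure is counting measure on the sizes and Lebesgue measure on the points. Let $H(a,b)=ab/(a+b)$, with the convention $0/0=0$. The next lemma is proved in Appendix B.

**Lemma 3.** *Let $P_1,\dots,P_L\in\mathcal P$ and $\alpha_i,\beta_i\ge0$. Define*

$$\Phi_n=\int H\Big(\sum_i\alpha_if^n_{P_i}(D),\ \sum_i\beta_if^n_{P_i}(D)\Big)\,dD .$$

*If $n\succeq m$, then $\Phi_n\le\Phi_m$.*

**Theorem 4.** *Suppose that $n\succeq m$, and fix one of the three losses. Let $C=2$ for the zero-one loss and $C=1$ for the other two.*

*(a) Under Poisson sampling, for every learner $g$ for the design $m$ there is a learner $g'$ for the design $n$ such that*

$$\mathcal E_P(g')\le C\,\mathcal E_P(g)\qquad\text{for all }P\in\mathcal P .$$

*(b) Let $0<\varepsilon<1$, and let $\nu$ be the smallest nonzero entry of $m$ and $n$. If $g$ uses fixed sizes at most $(1-\varepsilon)m_j$, then for any fixed sizes at least $(1+\varepsilon)n_j$ there is a learner $g'$ such that*

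$$\mathcal E_P(g')\le C\,\mathcal E_P(g)+3r\,e^{-\varepsilon^2\nu/3}\qquad\text{for all }P\in\mathcal P .$$

**Proof outline (details in Appendix C).** Under any finitely supported prior on $\mathcal P$, the Bayes value of each loss can be expressed through $H$, exactly or within a factor $2$. Lemma 3 compares these values. A minimax argument then yields one learner that works for all $P$.

The bound holds at each distribution. It therefore transfers the convergence rate of any learner on any model contained in $\mathcal P$, together with any adaptivity that the learner has. Read in the other direction, it transfers minimax lower bounds from $n$ to $m$.

### 4.3 Necessity of the Criterion

A violation of the criterion, however small, can make the data useless.

**Theorem 5.** *Suppose that $n\succeq m$ fails. Then there are $c,c_0,\varepsilon>0$ such that, for every large $N$, some finite family $\mathcal P_N\subset\mathcal P$ has the following properties under Poisson sampling.*

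*(a) For each of the three losses, some learner $g$ for the design $Nm$ has $\max_{P\in\mathcal P_N}\mathcal E_P(g)\le e^{-cN}$.*

*(b) For each of the three losses, every learner $g'$ for the design $Nn$ has $\max_{P\in\mathcal P_N}\mathcal E_P(g')\ge c$.*

*(c) For the zero-one loss, the maximum in (b) is at least $c_0-e^{-cN}$, while a rule that uses no data has excess risk $c_0$ on all of $\mathcal P_N$.*

*The same conclusions hold with fixed sizes $\lfloor(1-\varepsilon)Nm_j\rfloor$ for $g$ and $\lceil(1+\varepsilon)Nn_j\rceil$ for $g'$.*

**Proof outline (details in Appendix D).** We perturb a base distribution by one of exponentially many orthogonal sign patterns, in a direction where $m$ carries more information than $n$. The same pattern determines the Bayes labels on a second region. The number of patterns is chosen so that $Nm$ identifies the right one and $Nn$ cannot even correlate with it.

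## 5 Exchange Rates

Theorems 4 and 5 reduce the comparison of data sets to a calculation with $2\times2$ matrices. We give three cases.

**Corollary 6.** *Let $s,u,k>0$ and $0<\rho<1/2$.*

*(a) Suppose that $n$ is obtained from $m$ by removing $k$ negatives and adding $s$ positive and $u$ unlabeled examples. Then $n\succeq m$ if and only if $k\le k^*$.*

*In the next two statements, let $[\eta_0,\eta_1]=[0,1]$, and let $m$ consist of $k$ labeled examples whose labels are flipped with probability $\rho$.*

*(b) If $n$ consists of $s$ positive and $u$ unlabeled examples, then $n\succeq m$ if and only if*

$$u>k\qquad\text{and}\qquad\frac\pi s+\frac1{u-k}\le\frac{\rho(1-\rho)}{(1-2\rho)^2\,k}.$$

*(c) If $n$ consists of $s$ correctly labeled and $u$ unlabeled examples, then $n\succeq m$ if and only if $s+u\ge k$ and $s\ge(1-2\rho)^2k$.*

*Proof.* (a) By (3), the minimum of $h^\top(I_n-I_m)h$ over $h_+$ is

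$$h_-^2\Big[\frac1{\pi\eta/s+1/u}-\frac k{(1-\pi)(1-\eta)}\Big].$$

The bracket decreases in $\eta$. Letting $\eta\uparrow\eta_1$ gives the claim.

For the other parts, use the coordinates $a=h_++h_-$ and $b=h_+-\eta a$. Put $\lambda=1-2\rho$ and $\tilde\eta=\rho+\lambda\eta$. The two sources of $m$ have $m_jw_j=k(1-\rho,\rho)^\top$ and $k(\rho,1-\rho)^\top$, so

$$h^\top I_mh=k\,\frac{(\tilde\eta a+\lambda b)^2}{\tilde\eta}+k\,\frac{((1-\tilde\eta)a-\lambda b)^2}{1-\tilde\eta}=ka^2+\frac{k\lambda^2b^2}{\tilde\eta(1-\tilde\eta)} .$$

(b) Here $h^\top I_nh=s(\eta a+b)^2/(\pi\eta)+ua^2$. Taking $h_+=0$ shows that $u>k$ is necessary. Given $u>k$, minimizing the difference over $a$ turns the condition into

$$k\lambda^2\Big(\frac{\pi\eta}s+\frac{\eta^2}{u-k}\Big)\le\tilde\eta(1-\tilde\eta)\qquad(0<\eta<1).$$

The left side is convex, the right side is concave, and the inequality holds at $\eta=0$. So it holds throughout if and only if it holds at $\eta=1$.

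(c) Here $h^\top I_nh=(s+u)a^2+sb^2/(\eta(1-\eta))$. The claim follows because $\eta(1-\eta)\le\tilde\eta(1-\tilde\eta)$, with equality at $\eta=1/2$. ∎

For example, take $\pi=0.2$, $\eta_1=0.8$ and abundant unlabeled data. Then $k^*\approx s$, so each extra positive example replaces one negative example for every learner. If $\eta_1=1$, then $k^*=0$. A bound on the posterior is thus necessary for replacing clean negatives in this universal sense. Such a bound says that the classes overlap and places no condition on the density near the decision boundary.

Part (c) is the counterpart for learners of the known less noisy comparison between erasure and binary symmetric channels [12]. It also shows that Theorem 4(a) fails with $C=1$ for the zero-one loss. Let $\pi=1/2$, let $p$ be uniform on two unit cubes, and let $\eta$ be the indicator of one cube or the other. A learner that trusts the first noisy label, if there is one, has excess risk $\frac12-\frac\lambda2(1-e^{-k})$. With $s=\lambda^2k$, every learner for $n$ has average excess risk at least $\frac12e^{-\lambda^2k}$. The latter is larger when $k$ is small.

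## 6 Conclusions

For binary classification with a known class prior, comparing variances at each value of the posterior decides whether one design can replace another for all learners. With Poisson sample sizes, a favorable comparison preserves the excess zero-one risk within a factor $2$ and costs nothing for the squared and logarithmic losses. An unfavorable comparison admits problems that only the original design can learn.

We do not know whether $2$ is the best constant for the zero-one loss. Our learners are also not efficient: signed bagging uses exponentially many training runs, and the learner of Theorem 4 comes from a minimax argument.

## References

[1] T. Sakai, M. C. du Plessis, G. Niu, and M. Sugiyama. Beyond the low-density separation principle: A novel approach to semi-supervised learning. Preprint, 2016.

[2] M. C. du Plessis, G. Niu, and M. Sugiyama. Analysis of learning from positive and unlabeled data. In *NIPS*, 2014.

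[3] G. Niu et al. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. arXiv:1603.03130, 2016.

[4] Y. Hirose, H. Irobe, and T. Kanamori. Generalized distribution-free semi-supervised learning with risk rewrite. arXiv:2607.11947, 2026.

[5] F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354, 2025.

[6] B. van Rooyen and R. C. Williamson. A theory of learning with corrupted labels. *Journal of Machine Learning Research*, 18, 2018.

[7] C. Scott and J. Zhang. Learning from multiple corrupted sources, with application to learning from label proportions. arXiv:1910.04665, 2019.

[8] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. *TheoretiCS*, 2024.

[9] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.

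[10] J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, 1977.

[11] A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 64, 2018.

[12] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer, 2017.

[13] H. Roozbehani and Y. Polyanskiy. Low density majority codes and the problem of graceful degradation. arXiv:1911.12263, 2019.

[14] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

[15] H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 1958.

[16] C. E. Shannon. Certain results in coding theory for noisy channels. *Information and Control*, 1, 1957.

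[17] N. Lu, G. Niu, A. K. Menon, and M. Sugiyama. On the minimal supervision for training any binary classifier from only unlabeled data. In *ICLR*, 2019.

[18] L. Breiman. Bagging predictors. *Machine Learning*, 24, 1996.

## A Proof of Lemma 1

Note that $k\le k^*\le u$. Write $S_u=(U_1,\dots,U_u)$ and $S_+=(V_1,\dots,V_s)$, and let $\epsilon_x$ be the point mass at $x$. Then $\widehat T$ is the average of $\int T\,d(\xi_1\otimes\dots\otimes\xi_k)$ over all injections $\sigma:[k]\to[u]$ and $\sigma':[k]\to[s]$, where

$$\xi_l=c_u\epsilon_{U_{\sigma(l)}}+c_+\epsilon_{V_{\sigma'(l)}}=p_-+c_u(\epsilon_{U_{\sigma(l)}}-p)+c_+(\epsilon_{V_{\sigma'(l)}}-p_+).$$

For $i+j\le k$, define

$$T_{ij}(x_1,\dots,x_i;x'_1,\dots,x'_j)=\int T\,d\Big[\bigotimes_{a\le i}(\epsilon_{x_a}-p)\otimes\bigotimes_{b\le j}(\epsilon_{x'_b}-p_+)\otimes p_-^{\otimes(k-i-j)}\Big].$$

Let $\overline T_{ij}$ be its average over the $i$-subsets of $S_u$ and the $j$-subsets of $S_+$. Write $(k)_l=k(k-1)\cdots(k-l+1)$. Expanding the product and using the symmetry of $T$ gives

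$$\widehat T=\sum_{i+j\le k}\frac{(k)_{i+j}}{i!\,j!}\,c_u^ic_+^j\,\overline T_{ij}.$$

The term with $i=j=0$ is $\mathbb E\,T(S)$. Every other kernel has mean zero in each argument. This proves unbiasedness, and it shows that terms belonging to different pairs of subsets are orthogonal. Therefore

$$\operatorname{Var}\widehat T=\sum_{l=1}^k\binom kl\sum_{i+j=l}\binom li\frac{(k)_l}{(u)_i(s)_j}\,c_u^{2i}c_+^{2j}\,\mathbb E\,T_{ij}^2. \tag{6}$$

Let

$$T_l(x_1,\dots,x_l)=\int T\,d\Big[\bigotimes_{a\le l}(\epsilon_{x_a}-p_-)\otimes p_-^{\otimes(k-l)}\Big],\qquad v_l=\int T_l^2\,dp_-^{\otimes l}.$$

The same expansion applied to $T(S)$ is Hoeffding's decomposition, and it gives $\operatorname{Var}T(S)=\sum_{l\ge1}\binom klv_l$.

Centering an argument annihilates functions that do not depend on it. So for $i+j=l$, the kernel $T_{ij}$ is obtained from $T_l$ by centering $i$ arguments under $p$ and the others under $p_+$. This operation is an orthogonal projection in $L^2(p^{\otimes i}\otimes p_+^{\otimes j})$.

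The bound $\eta\le\eta_1$ gives $p\le B_up_-$ and $p_+\le B_+p_-$, where

$$B_u=\frac{1-\pi}{1-\eta_1},\qquad B_+=\frac{(1-\pi)\eta_1}{\pi(1-\eta_1)}.$$

Hence $\mathbb E\,T_{ij}^2\le B_u^iB_+^jv_l$. Also, since $k\le\min\{u,s\}$,

$$\frac{(k)_l}{(u)_i(s)_j}\le\frac{(k)_i}{(u)_i}\cdot\frac{(k)_j}{(s)_j}\le\Big(\frac ku\Big)^i\Big(\frac ks\Big)^j .$$

By (4), $kc_u^2B_u/u+kc_+^2B_+/s=k/k^*=\delta\le1$. The binomial theorem in (6) now yields

$$\operatorname{Var}\widehat T\le\sum_{l=1}^k\binom kl\delta^lv_l\le\delta\operatorname{Var}T(S).\qquad∎$$

## B Proof of Lemma 3

For a vector $c$ of fixed sample sizes, let $f_i^c$ be the density of the data under $P_i$, and set

$$\Psi(c)=\int H\Big(\sum_i\alpha_if_i^c,\ \sum_i\beta_if_i^c\Big)\,dD .$$

Then $0\le\Psi\le\sum_i\alpha_i$. For $\tau\in[0,1]$, let $Z_\tau$ have independent Poisson coordinates with mean vector $(1-\tau)m+\tau n$, and put $F(\tau)=\mathbb E\Psi(Z_\tau)$.

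The function $H$ is homogeneous of degree one, and the law of the sizes does not depend on $P_i$. So $F(0)=\Phi_m$ and $F(1)=\Phi_n$. As $\Psi$ is bounded, we may differentiate term by term:

$$F'(\tau)=-\mathbb E\sum_j(n_j-m_j)\big[\Psi(Z_\tau)-\Psi(Z_\tau+\mathbf e_j)\big], \tag{7}$$

where $\mathbf e_j$ is the $j$th unit vector. We show that the sum is nonnegative at every value $c$ of $Z_\tau$.

Fix data $D$ of sizes $c$. Let $\mu_i$ be the vector density of $P_i$, and put

$$a=\sum_i\alpha_if_i^c(D),\quad b=\sum_i\beta_if_i^c(D),\quad \mu^\alpha=\sum_i\alpha_if_i^c(D)\mu_i,\quad \mu^\beta=\sum_i\beta_if_i^c(D)\mu_i .$$

Data with $a+b=0$ contribute nothing. Otherwise let $t=a/(a+b)$. For all $A,B\ge0$,

$$(1-t)^2A+t^2B-H(A,B)=\frac{((1-t)A-tB)^2}{A+B}.$$

Apply this with $A=\langle w_j,\mu^\alpha(x)\rangle$ and $B=\langle w_j,\mu^\beta(x)\rangle$, whose integrals over $x$ are $a$ and $b$. Since $(1-t)^2a+t^2b=H(a,b)$, we obtain

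$$H(a,b)-\int H\big(\langle w_j,\mu^\alpha\rangle,\langle w_j,\mu^\beta\rangle\big)\,dx=\int\frac{\langle w_j,h\rangle^2}{\langle w_j,\bar\mu\rangle}\,dx, \tag{8}$$

where $h=(1-t)\mu^\alpha-t\mu^\beta$ and $\bar\mu=\mu^\alpha+\mu^\beta$. The integral of the left side over $D$ is $\Psi(c)-\Psi(c+\mathbf e_j)$.

The vector $\bar\mu(x)$ is a nonnegative combination of the $\mu_i(x)$. It therefore equals $\bar p\,z(\bar\eta)$ for some $\bar p\ge0$ and $\bar\eta\in[\eta_0,\eta_1]$. If $\bar p=0$, the integrand on the right of (8) is zero. If $\bar p>0$ and $\bar\eta$ is interior, then

$$\sum_j(n_j-m_j)\frac{\langle w_j,h\rangle^2}{\langle w_j,\bar\mu\rangle}=\frac{h^\top\big(I_n(\bar\eta)-I_m(\bar\eta)\big)h}{\bar p}\ge0 .$$

At an endpoint, the left side is still nonnegative, by taking a limit in $\bar\eta$ with $h$ fixed. Indeed $|h|\le\bar\mu$ coordinatewise, so a term whose denominator vanishes at the endpoint has zero numerator.

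Integrating over $x$ and $D$ shows that the sum in (7) is nonnegative. Thus $F'\le0$ and $\Phi_n\le\Phi_m$. ∎

## C Proof of Theorem 4

**Step 1: finite priors.** Fix $P_1,\dots,P_L\in\mathcal P$ and weights $\lambda_i>0$. We claim that some learner $g'$ for $n$ satisfies

$$\sum_i\lambda_i\mathcal E_{P_i}(g')\le C\sum_i\lambda_i\mathcal E_{P_i}(g). \tag{9}$$

Given nonnegative functions $\alpha_i(x)$ and $\beta_i(x)$, write

$$a_n=\sum_i\alpha_i(x)f^n_{P_i}(D),\qquad b_n=\sum_i\beta_i(x)f^n_{P_i}(D),$$

and define $a_m,b_m$ in the same way. Double integrals below are over $D$ and $x$.

For the zero-one loss, take $\alpha_i=\lambda_i\Delta_i^+$ and $\beta_i=\lambda_i\Delta_i^-$, and let $g'=\mathbf 1\{a_n>b_n\}$. By (1), the left side of (9) is $\iint\min\{a_n,b_n\}$. Using $H\le\min\le2H$ and Lemma 3 at each $x$,

$$\iint\min\{a_n,b_n\}\le2\iint H(a_n,b_n)\le2\iint H(a_m,b_m)\le2\iint\big[a_m(1-g)+b_mg\big].$$

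This is (9).

For the other two losses, take $\alpha_i=\lambda_i\mu_{i,+}$ and $\beta_i=\lambda_i\mu_{i,-}$. In either design, the weighted risk is minimized pointwise by predicting $a/(a+b)$. The minimal integrand is $H(a,b)$ for the squared loss. For the logarithmic loss it is

$$a\ln\frac{a+b}a+b\ln\frac{a+b}b=\int_0^1\big[H(a,tb)+H(ta,b)\big]\frac{dt}t .$$

By Lemma 3, with rescaled weights in the logarithmic case, the minimal weighted risk under $n$ is at most that under $m$. Subtracting the weighted Bayes risks gives (9) with $C=1$.

**Step 2: one learner for all distributions.** Choose a probability measure on the space of pairs $(D,x)$ that is equivalent to its $\sigma$-finite reference measure. In the corresponding $L^2$ space, the learners for $n$ form a closed, bounded and convex set $\mathcal G$, which is therefore weakly compact.

Each $\mathcal E_P:\mathcal G\to[0,\infty]$ is convex. It is lower semicontinuous in norm, by Fatou's lemma along almost everywhere convergent subsequences. Hence it is weakly lower semicontinuous.

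By compactness, it suffices to satisfy finitely many of the constraints $\mathcal E_{P_i}(g')\le y_i$, where $y_i=C\,\mathcal E_{P_i}(g)<\infty$. Consider

$$\mathcal K=\{v\in\mathbb R^L:\ \text{some }g'\in\mathcal G\text{ has }\mathcal E_{P_i}(g')\le v_i\text{ for all }i\}.$$

This set is nonempty, convex, upward closed and contained in $[0,\infty)^L$. It is closed by compactness and lower semicontinuity.

Suppose that $y\notin\mathcal K$. Strict separation gives $\lambda\ge0$ with $\langle\lambda,y\rangle<\inf_{v\in\mathcal K}\langle\lambda,v\rangle$. Increasing all coordinates of $\lambda$ slightly preserves this inequality, so we may assume that every $\lambda_i>0$. This contradicts (9), and part (a) follows.

**Step 3: fixed sizes.** The constant prediction $1/2$ has excess risk at most $1$ for each loss.

Given $g$ as in (b), define a Poisson learner for $m$ as follows. It runs $g$ on the first points of each sample if there are enough of them, and otherwise predicts $1/2$. By the Chernoff bound, this adds at most $re^{-\varepsilon^2\nu/2}$ to the excess risk. Part (a) turns it into a Poisson learner for $n$.

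To run the latter with fixed sizes, draw the Poisson sizes internally, and predict $1/2$ if one of them exceeds the available size. This adds at most $re^{-\varepsilon^2\nu/3}$. Averaging over the internal randomness and using $C\le2$ proves (b). ∎

## D Proof of Theorem 5

**The family.** By assumption, there are $\eta_*\in(\eta_0,\eta_1)$ and $h_1\in\mathbb R^2$ with

$$h_1^\top\big(I_m(\eta_*)-I_n(\eta_*)\big)h_1>0 .$$

By continuity we may take $\eta_*\ne1/2$. Let $h_2=(1,-1)^\top$.

Take disjoint unit cubes $\Omega_1,\Omega_2,\Omega_3$. Define a vector density $\mu_0$ that is constant on each cube. The cubes have masses $\omega_1$, $\omega_2$ and $1-\omega_1-\omega_2$, and posteriors

$$\eta_*,\qquad\frac12,\qquad\frac{\pi-\omega_1\eta_*-\omega_2/2}{1-\omega_1-\omega_2}.$$

Its class prior is $\pi$. Choose $\omega_1>0$ small and then $\omega_2>0$ much smaller, so that the third posterior lies in $(\eta_0,\eta_1)$ and

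$$\Gamma:=\omega_1h_1^\top(I_m-I_n)(\eta_*)\,h_1+\omega_2h_2^\top(I_m-I_n)(\tfrac12)\,h_2>0 .$$

Let $h(x)$ equal $\omega_1h_1$ on $\Omega_1$, $\omega_2h_2$ on $\Omega_2$, and zero elsewhere. Let $\chi_1,\dots,\chi_L$ be $\pm1$-valued functions that have mean zero and are orthonormal on each cube, for example Rademacher functions of the first coordinate. Define $P_i$ by

$$\mu_i=\mu_0+t\chi_ih .$$

For small $t>0$, independently of $L$, the following hold. Each $P_i$ belongs to $\mathcal P$. All posteriors lie in a fixed compact subset of $(0,1)$. The Bayes labels outside $\Omega_2$ do not depend on $i$.

Under $P_i$, source $j$ has density $q_{j0}(1+t\chi_i\varrho_j)$, where $q_{j0}=\langle w_j,\mu_0\rangle$ and $\varrho_j=\langle w_j,h\rangle/q_{j0}$ are constant on each cube. Its Kullback–Leibler divergence from $q_{j0}$ depends on neither $i$ nor $L$, and equals

$$\kappa_j=\frac{t^2}2\int\frac{\langle w_j,h\rangle^2}{q_{j0}}\,dx+O(t^3).$$

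Put $K_m=\sum_jm_j\kappa_j$ and $K_n=\sum_jn_j\kappa_j$. Then $K_m-K_n=t^2\Gamma/2+O(t^3)$. Fix $t$ so small that this difference is positive, and call it $4\zeta$. Set

$$\varepsilon=\frac{\zeta}{2K_m},\qquad L=\big\lceil e^{N(K_n+2\zeta)}\big\rceil,\qquad\mathcal P_N=\{P_1,\dots,P_L\}.$$

We prove the claims for the stated fixed sizes. The two conversions in Step 3 of Appendix C then give them for Poisson sampling, with exponentially small changes.

In either design, let $Q_i$ be the law of the data under $\mu_i$, and let $\Lambda_i=dQ_i/dQ_0$. Under $Q_i$, the variable $\ln\Lambda_i$ is a sum of $O(N)$ independent, uniformly bounded terms. Its mean is at least $N(K_m-\zeta/2)-O(1)$ for the data of $g$, and at most $N(K_n+\zeta/2)+O(1)$ for the data of $g'$. By Hoeffding's inequality, there is $c_1>0$ such that, for large $N$,

$$Q_i\big(\Lambda_i<e^{N(K_n+3\zeta)}\big)\le e^{-c_1N}\quad\text{for the data of }g, \tag{10}$$

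$$Q_i\big(\Lambda_i>e^{N(K_n+\zeta)}\big)\le e^{-c_1N}\quad\text{for the data of }g'. \tag{11}$$

**Proof of (a).** If exactly one index $l$ has $\Lambda_l\ge e^{N(K_n+3\zeta)}$, let $g$ output the Bayes rule of $P_l$. Otherwise let it output $1/2$.

For $l\ne i$, orthogonality gives

$$\int q_{j0}(1+t\chi_i\varrho_j)(1+t\chi_l\varrho_j)\,dx=1,$$

so $\mathbb E_{Q_i}\Lambda_l=1$. By (10), Markov's inequality and a union bound, $g$ fails to select $i$ with $Q_i$-probability at most

$$e^{-c_1N}+(L-1)e^{-N(K_n+3\zeta)}\le e^{-c_1N}+e^{-\zeta N}.$$

Its loss is bounded by a constant independent of $N$. This proves (a).

**Proof of (b) and (c).** For any learner $g'$, put

$$G_i(D)=\int_{\Omega_2}\big(2g'(D,x)-1\big)\chi_i(x)\,dx .$$

Bessel's inequality gives $\sum_iG_i^2\le1$. We split according to the event in (11). On its complement we use the Cauchy–Schwarz inequality and change the measure to $Q_0$. This yields

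$$\frac1L\sum_i\mathbb E_{Q_i}|G_i|\le e^{-c_1N}+\Big(\frac{e^{N(K_n+\zeta)}}L\,\mathbb E_{Q_0}\sum_iG_i^2\Big)^{1/2}\le e^{-c_1N}+e^{-\zeta N/2}. \tag{12}$$

On $\Omega_2$, the marginal density of $P_i$ is $\omega_2$ and its posterior is $1/2+t\chi_i$. By (1), the excess zero-one risk incurred there is $t\omega_2(1-\mathbb E_{Q_i}G_i)$. Averaging over $i$ and using (12) gives the lower bound in (c) with $c_0=t\omega_2$. The rule that predicts $1/2$ on $\Omega_2$ and the common Bayes label elsewhere has excess risk exactly $c_0$.

For the squared loss, the excess risk incurred on $\Omega_2$ for given data is

$$\omega_2\int_{\Omega_2}\big(g'-\tfrac12-t\chi_i\big)^2dx\ge\omega_2(t^2-tG_i).$$

By (12), its expectation averaged over $i$ is at least $\omega_2t^2/2$ for large $N$. By Pinsker's inequality, the excess logarithmic risk is at least twice the excess squared risk. Taking $c$ small enough completes the proof. ∎
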